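\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator*{\avg}{avg}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Battery Size Needed for Energy Harvesting\\ with No Energy Arrival Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large a battery a wireless node needs in order to learn when to harvest ambient radio frequency (RF) energy, if nothing is known about the energy arrivals. The node sees the ambient level only when it tries to harvest, and it pays for failed attempts from its own battery. The arrivals form an arbitrary sequence. The node must collect as much energy, up to $1/n$ per time-slot, as the best $n$-state harvesting controller chosen in hindsight.

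We show that the required battery size and the required learning time are both $n^{\Theta(\log n/\log\log n)}$. First, we construct a policy that succeeds with these resources on every sequence and never depletes its battery. Second, we prove that no policy succeeds in less time, and that no policy with a smaller battery succeeds even in $\exp(n^c)$ slots, for a constant $c>0$. The converse holds with two energy levels, against a controller that itself runs on a battery of size $n$. If the ambient level could be observed for free, polynomial resources would suffice.
\end{abstract}

\section{Introduction}

A node powered by ambient radio frequency (RF) signals spends energy whenever it wakes up to harvest. If the source is intermittent, the node should often sleep, but a sleeping node learns nothing about the source. Zou, Gidmark, Charalambous and Johansson~\cite{zou} formulated this problem for Gilbert--Elliott arrivals. For known parameters, they proved that it is optimal to keep harvesting after a success and to sleep for a fixed time after a failure. For unknown parameters, they proposed a posterior sampling heuristic. They also noted that real arrivals need not follow the chosen model and that an empty battery stops the node for good. They left several energy levels, battery dynamics and time-varying parameters to future work.

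The learning methods for harvesting transmitters in~\cite{blasco,sakulkar} rely on a fixed stochastic model, and so do the regret bounds for restless Markov bandits in~\cite{ortner}. The classical way to dispense with a model is to compete with all finite-state machines on each individual sequence~\cite{fmg,mf}. That theory assumes that the whole past is observed. Feedback that comes with only one of two actions is called apple tasting~\cite{apple}. It allows regret of order $\sqrt T$ in $T$ slots against constant actions, even with switching costs~\cite{switch}.

A controller with memory is a harder competitor, because a node that sleeps loses track of the controller's state. The closest earlier work is by Feige, Koren and Tennenholtz~\cite{fkt}, who identified this difficulty under bandit feedback. Against $k$ policies with $S$ states they obtain regret $O(\sqrt{kS}\,T\log\log T/\log^{1/4}T)$, and they prove a lower bound $\Omega(T/\log^{3/2}T)$. Accuracy $1/n$ therefore takes exponential time in their model. A harvesting node has an option that a bandit player lacks: it can stay awake and see everything. However, it can do so only for as long as its battery lasts.

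This raises the question of how much stored energy, and how much time, can substitute for knowledge of the arrivals. Our contributions are the following.
\begin{itemize}
\item We construct a policy that matches every $n$-state controller to within $1/n$ per slot, on every arrival sequence, with battery and time $n^{O(\log n/\log\log n)}$. This covers several energy levels and time-varying sources.
\item We prove two matching converses for binary arrivals.
\begin{enumerate}
\item Even with an unlimited battery, $n^{\Omega(\log n/\log\log n)}$ slots are necessary.
\item Even with $\exp(n^c)$ slots, a battery of size $n^{\Omega(\log n/\log\log n)}$ is necessary.
\end{enumerate}
\end{itemize}
Thus a node can need super-polynomially more storage to learn a controller than to run it.

Several of our tools come from earlier work. Choosing a random time scale, and hiding the identity of a run behind random state changes, come from~\cite{fkt}. Improving a learner recursively by using it as a baseline follows Peng and Zhang~\cite{peng}. The norm of the positive regrets is the potential of~\cite{hart}. Probes that stop when they cease to pay appear in~\cite{switch}, and random inspection is standard in label-efficient prediction~\cite{cbl}. The multi-scale random walk is from~\cite{dekel}, as used in~\cite{fkt}, and we analyze it as in differential privacy~\cite{dwork}.

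Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:upper} constructs the policy, and Section~\ref{sec:lower} proves the converses. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

The ambient energy in each slot takes a value in a known set $\mathcal X$ of at most $n$ levels. The sequence $x_1,\dots,x_T$ is arbitrary and is fixed in advance. If the node harvests in slot $t$, it observes $x_t$ and receives the net energy $r(x_t)\in[-1,1]$, where $r$ is a known function. If it sleeps, it observes nothing and receives $0$. A \emph{policy} chooses each action, possibly at random, from the earlier observations. It may depend on $T$.

The battery has capacity $B$ and starts full. Overflow is delivered to the load, so it still counts as reward. The charge stays nonnegative exactly when the total reward over every interval of slots is at least $-B$. We call such a run \emph{$B$-feasible}. A policy is $B$-feasible if all its runs are, on all sequences.

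An \emph{$n$-state controller} is a deterministic automaton with at most $n$ states. Its state determines the action. Its state and its observation, if any, determine the next state. Let $\mathrm{OPT}_n(x)$ be the largest total reward of an $n$-feasible run on $x$, over all such controllers and initial states. The minimax regret is
\[
\Reg(n,T,B)\triangleq\inf_{B\text{-feasible }\pi}\ \max_{x\in\mathcal X^T}\big(\mathrm{OPT}_n(x)-\E[\text{total reward of $\pi$ on }x]\big).
\]
Throughout, $n$ is sufficiently large and
\[
Q\triangleq n^{\ln n/\ln\ln n}.
\]

\begin{thm}\label{thm:main}
There is a constant $c\in(0,1)$ such that the following hold for all $T\le\exp(n^c)$.
\begin{enumerate}
\item[(a)] If $\min\{T,B\}\ge Q^{133}$, then $\Reg(n,T,B)\le T/n$ for every $\mathcal X$ and $r$.
\item[(b)] If $\min\{T,B\}\le Q^{c}$, then $\Reg(n,T,B)>T/n$ for $\mathcal X=\{0,1\}$, $r(1)=1/10$ and $r(0)=-1$.
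\end{enumerate}
\end{thm}

Part (a) follows from Proposition~\ref{prop:upper}, and part (b) is Proposition~\ref{prop:lower}.

\begin{remark}
The benchmark is restricted to a battery of size $n$ only to strengthen part (b). Part (a) holds against controllers with unlimited credit. The reward ratio in part (b) is one of the three ratios studied in~\cite{zou}.
\end{remark}

\section{Universal policy with unknown energy arrivals}\label{sec:upper}

We first learn a single known controller whose state is unknown. We then select among controllers, and finally enforce the battery constraint. We write $\|\cdot\|$ for the Euclidean norm. Positive parts of vectors, and subtraction of a scalar, act coordinatewise. The map $v\mapsto\|v^+\|$ is convex. Let $h\triangleq\lfloor(\ln n)^{1/6}\rfloor$.

\subsection{The defect of a policy}

Fix a controller $C$, and let $g(s,x)$ be its average reward on the word $x$ when started in state $s$. A set $S$ of states is \emph{separated} by $x$ if the runs from $S$ end in distinct states. For a policy $\beta$ with horizon $L$, let $\beta(x)$ be its expected average reward. The \emph{defect} of $\beta$ is
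\[
\max_{x\in\mathcal X^L}\ \max_{S\text{ separated by }x}\big\|\big(g(s,x)-\beta(x)\big)^+_{s\in S}\big\|.
\]
Single states are separated, so the defect bounds the per-slot regret against every initial state.

\subsection{Performance of the universal policy}

\begin{prop}\label{prop:upper}
If $T\ge Q^{132}$ and $B\ge Q^{132}\ln T$, there is a $B$-feasible policy whose expected regret against every $n$-state controller is at most $T/n$ on every sequence.
\end{prop}
\begin{IEEEproof}
We use Lemmas~\ref{lem:pace} and~\ref{lem:amp}, which follow this proof. Ignore the battery at first. Sleeping for one slot has defect at most $\sqrt n$. Applying Lemma~\ref{lem:amp} at most $16\ln n/\ln\ln n$ times gives, for each controller $C$, a policy $\beta_C$ with defect at most $n^{-2}$. These policies have a common horizon, which is at most $Q^{128}$.

Take $128n^6$ blocks of this length. \emph{Inspect} each block, that is, harvest all its slots, independently with probability $1/(8n)$. An inspected block $x$ reveals $\beta_C(x)$ for every $C$. Feed these values to exponential weights with rate $\eta=1/(4n)$. In every other block, run $\beta_C$ with $C$ drawn from the current weights.

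With $k$ experts and payoffs in $[-1,1]$, exponential weights has regret at most $(\ln k)/\eta+\eta Z/2$ after $Z$ rounds~\cite[Theorem 2.2]{cbl}. Here $\ln k\le n^3$ and $\E Z=16n^5$. The weights in a block are independent of whether that block is inspected. Adding the cost of inspection and the defect, the per-slot regret is at most
\[
\frac1{4n}+\frac1{8n}+\frac2{8n}+\frac1{n^2}\le\frac1n .
\]
The horizon is at most $Q^{129}$.

Now carry out this construction with $20n$ in place of $n$, and apply Lemma~\ref{lem:pace} with $\epsilon=1/(20n)$. Then $L'\le Q^{131}$, and the claim follows.
\end{IEEEproof}

\begin{lem}\label{lem:pace}
Suppose a policy with horizon $L$ has expected regret at most $\epsilon L$ against every $n$-state controller, where $1/\epsilon$ is an integer. Let $L'=L/\epsilon^2$. For $T\ge3$ and $B\ge(3\ln T+2)L'$, some $B$-feasible policy has expected regret at most $9\epsilon T+L'+1$.
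\end{lem}
\begin{IEEEproof}
Cut time into blocks of length $L'$, and sleep in the remainder. To \emph{play} a block is to run the given policy $\epsilon^{-2}$ times independently. Let $Y_i$ be the average reward of block $i$ if it is played. Then $\E Y_i$ is at least the average reward of any controller on that block, minus $\epsilon$. In particular $\E Y_i\ge-\epsilon$. Since $\mathrm{Var}\,Y_i\le\epsilon^2$, we get $\E Y_i^-\le2\epsilon$.

Start with $\delta=0$. Play block $i$ with probability $e^{-\delta}$, and in that case replace $\delta$ by $(\delta-Y_i)^+$. Otherwise sleep through the block. Given $\delta$, the expected change of $e^\delta$ is
\[
\E\big[e^{-\min(Y_i,\delta)}-1\big]\le2\,\E Y_i^--\tfrac12\,\E\min(Y_i^+,\delta).
\]
Since $e^\delta\ge1$, summing gives $\sum_i\E\min(Y_i^+,\delta)\le4\sum_i\E Y_i^-$. Also $(1-e^{-\delta})Y_i\le\min(Y_i^+,\delta)$. Hence skipping blocks costs at most $8\epsilon T$ in expectation.

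Finally, stop for good as soon as $\delta>3\ln T$. By optional stopping this has probability at most $(1+2T)/T^3$, so it costs at most $1$. Within any interval, the first and the last played block lose at most $L'$ each, and the blocks between them lose at most $3L'\ln T$ in total. So the policy is $B$-feasible.
\end{IEEEproof}

\subsection{Reducing the defect}

We use an auxiliary \emph{tracking game}. There are at most $n$ \emph{reference tracks} and any number of other tracks. Track $i$ pays $a_t(i)\in[-2n^2,1]$ in round $t$. The payoffs are fixed in advance, and the vector $a_t$ of reference payoffs satisfies $\|a_t^+\|\le1$.

In each round the player either holds a track, and receives and sees its payoff, or is idle and receives $0$. After round $t$ the player may drop its track or, if idle, may \emph{draw}. A draw returns each reference track $i$ with probability at least $(a_t(i)^+)^2$. Otherwise it returns another track or nothing. Tracks carry no visible names. Put
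\[
q=h^5,\qquad p=\lceil\ln^2n\rceil,\qquad N_0=n^4(pq)^q\le n^5 .
\]

\begin{lem}\label{lem:amp}
Let $\beta$ have horizon $L$ and defect at most $w$, where $w\ge n^{-2}$. Then some policy with horizon $n^3N_0L\le n^8L$ has defect at most $47w/h$.
\end{lem}
\begin{IEEEproof}
Use $n^3N_0$ blocks of length $L$, and inspect each independently with probability $n^{-3}$. The new policy may hold a state of $C$. In an uninspected block it runs $C$ from the held state, or runs $\beta$ if it holds none. After an inspected block $x$, it updates the held state by simulation and computes
\[
a(s)=(g(s,x)-\beta(x))/w\in[-2n^2,1]\qquad\text{for every state }s.
\]
The inspected blocks are the rounds of a tracking game whose tracks are runs of $C$. A draw returns the state $y$ with probability $\max_s(a(s)^+)^2$, where $s$ ranges over the states that $x$ takes to $y$. These probabilities sum to at most $1$ by the definition of the defect. The policy draws and drops states by the strategy of Lemma~\ref{lem:track}, restarted every $N_0$ rounds.

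Fix the whole sequence and a set separated by it. The runs from this set never meet, so they qualify as reference tracks. Define $a_t$ for all blocks $t$. Let $G_t$ be the payoff of the track held in block $t$, or $0$ if none is held. Condition on the set $\mathcal J$ of inspected blocks, and complete the last game with zero payoffs. Lemma~\ref{lem:track} gives
\[
\Big\|\Big(\sum_{t\in\mathcal J}\big(a_t-\E[G_t\mid\mathcal J]\big)\Big)^+\Big\|\le23(|\mathcal J|+N_0)/h .
\]
Now $G_t$ is independent of $\{t\in\mathcal J\}$, and $\E|\mathcal J|=N_0$. By Jensen's inequality, $\|(\avg_t a_t-\avg_t\E G_t)^+\|\le46/h$. Inspections cost at most $2n^{-3}$ per slot. The new defect is therefore at most $46w/h+2n^{-5/2}\le47w/h$.
\end{IEEEproof}

\begin{lem}\label{lem:track}
In the tracking game with $N_0$ rounds there is a strategy whose expected average payoff $\bar g$ satisfies $\|(\avg_ta_t-\bar g)^+\|\le23/h$.
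\end{lem}
\begin{IEEEproof}
Choose $j$ uniformly from $\{0,\dots,q-1\}$ and put $m=n^4(pq)^j$. Group $m$ rounds into a \emph{cell}, $q$ cells into a \emph{phase}, and $p$ phases into a \emph{stage}. Run Algorithm~\ref{alg} afresh in every stage.

\begin{algorithm}[t]
\DontPrintSemicolon
$u\gets0$\;
\For{each of the $p$ phases}{
Become idle and set $\theta=e^{-u/h^2}$\;
If idle at the start of a cell, make an \emph{attempt}: pick a uniform round $\tau$ of that cell and draw after it\;
Drop the drawn track after the first round $t$ at which the payoff received from it is below $\theta(t-\tau-2m)^+-1$\;
The phase \emph{succeeds} if it has at most $q/h$ attempts\;
On success set $u\gets(u-1)^+$; on failure set $u\gets u+h$\;
}
\caption{One stage of the tracking strategy}\label{alg}
\end{algorithm}

\emph{Step 1: the scale.} For an interval of rounds, let $y(\text{interval})$ be the vector whose $i$th entry is the largest suffix sum of reference track $i$, divided by the length of the interval. The empty suffix is allowed. Then $y\ge0$ and $\|y\|\le1$. For a stage, put
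\[
\alpha=y(\text{stage}),\qquad\delta=\avg_{\text{cells}}\|y(\text{cell})\|^2-\|\alpha\|^2 .
\]
The stages at scale $j$ are the cells at scale $j+1$. By telescoping, the mean of $\delta$ over scales and stages is at most $h^{-5}$. By convexity, it suffices to show that the expected average payoff $g$ in each stage satisfies
\begin{equation}\label{eq:stage}
\|(\alpha-g)^+\|\le13/h+10\delta h^4 .
\end{equation}

\emph{Step 2: future minima.} Let $S_i(t)$ be the partial sums of track $i$ within the stage, and let $F_i(t)=\min_{t'\ge t}S_i(t')$, with $t'$ in the stage. The increment $e_t(i)=F_i(t)-F_i(t-1)$ lies in $[0,a_t(i)^+]$. If it is positive, then $F_i(t-1)=S_i(t-1)$.

Let $f_r$ be the average of $e_t$ over cell $r$. Then $0\le f_r\le y(\text{cell }r)$ and $\avg_rf_r=\alpha$. Hence $\avg_r\|f_r-\alpha\|^2\le\delta$. Define
\[
f^*_r(i)=\min\Big\{f_r(i),\ \min_{r'>r}\ \avg_{r<v\le r'}f_v(i)\Big\}.
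\]
The Hardy--Littlewood inequality~\cite{hl} states that $\sum_r(\max_{r'\ge r}\avg_{r\le v\le r'}c_v)^2\le4\sum_rc_r^2$ for nonnegative $c_r$. Applying it to $c_r=|f_r(i)-\alpha_i|$ gives $\avg_r\|(\alpha-f_r^*)^+\|^2\le5\delta$. Call cell $r$ \emph{bad} if $\|(\alpha-f_r^*)^+\|>1/h$. At most a fraction $5\delta h^2$ of the cells are bad.

Suppose that an attempt at round $\tau$ of cell $r$ returns a reference track $i$ with $e_\tau(i)>0$ and $f_r^*(i)\ge\theta$. For every later $t$,
\[
S_i(t)-S_i(\tau)\ge F_i(t)-F_i(\tau-1)-1\ge\theta(t-\tau-2m)^+-1 .
\]
So this track is kept until the phase ends. Since $\avg_\tau e_\tau(i)^2\ge f_r(i)^2$, the attempt has such an outcome with probability at least
\begin{equation}\label{eq:final}
\sum_{i:\,f_r^*(i)\ge\theta}f_r(i)^2\ge\|(f_r^*-\theta)^+\|^2 .
\end{equation}

\emph{Step 3: the payoff of a phase.} A track held for $d$ rounds pays at least $\theta(d-2m)^+-2n^2-2$. Each attempt accounts for at most $2m$ idle rounds. Hence a phase with $A\le q$ attempts has average payoff at least
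\begin{equation}\label{eq:phase}
\theta(1-4A/q)^+-\zeta,\qquad\text{where }\zeta=(2n^2+2)/m\le1/(h\sqrt n).
\end{equation}
This proves~\eqref{eq:stage} when $\|\alpha\|\le3/h$.

\emph{Step 4: the threshold.} Otherwise define $\theta_*$ by $\|(\alpha-\theta_*)^+\|=2/h$. Then $1/(h\sqrt n)\le\theta_*\le1$, so $u_*=\lceil h^2\ln(1/\theta_*)\rceil$ satisfies $u_*+h\le p$.

If $u\ge u_*$ and the cell is not bad, then~\eqref{eq:final} is at least $h^{-2}$. The expected number of attempts in a phase with $u\ge u_*$ is thus at most $h^2$ plus its number of bad cells. Let $X$ count the failed phases with $u\ge u_*$. By Markov's inequality,
\[
\E X\le\frac hq\big(ph^2+5\delta h^2pq\big)=p(h^{-2}+5\delta h^3).
\]
The quantity $(u-u_*-h)^+$ increases only at these failures, and then by at most $h$. So there are at most $hX$ successes with $u>u_*+h$, and the final value of $u$ is at most $p+hX$. The latter bounds the total number of failures by $2p/h+X$.

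Thus all but an expected fraction $4/h+10\delta h^4$ of the phases are successes with $\theta\ge(1-2/h)\theta_*$. By~\eqref{eq:phase}, $g\ge(1-\gamma)\theta_*-\zeta$ with $\gamma=\min\{1,10/h+10\delta h^4\}$. Convexity gives $\|(\alpha-g)^+\|\le2/h+\gamma\|\alpha\|+\zeta\sqrt n$, which proves~\eqref{eq:stage}.
\end{IEEEproof}

\section{Lower bounds on battery size and learning time}\label{sec:lower}

In this section $\mathcal X=\{0,1\}$, $r(1)=1/10$ and $r(0)=-1$. A fair bit then has mean reward $-\kappa$, where $\kappa=0.45$.

We build a random source on which one controller has many runs. The reward of a run increases with each of its coordinates, and each coordinate has a hidden, moving ceiling. Exceeding a ceiling pays for a while. It then makes the node lose track of the faster ceilings, which costs more than was gained. The slowest ceiling stays hidden unless the node follows two runs at once for longer than its battery allows.

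\subsection{Construction of the source}

\emph{Parameters.} Let $R$ be the largest power of two with $R^{34}\le n$. Let $J_0=\lfloor\ln R/(7\ln\ln R)\rfloor$, and let $J$ be $J_0$ or $\lfloor J_0/2\rfloor$. Put
\[
D=R^{J+1},\quad\ell=\log_2D+2,\quad V=8\ell^3,\quad K=8(V+1),\quad U=16R^3,\quad\mu=8R .
\]
Then $K\le\ln^7R$, so $K^J\le R$. The weights are $a_j=R^{-2}K^{-j}$ for $1\le j\le J$, and a further weight $a_*\in\{0,\,a_J/(48U)\}$.

\emph{Walks.} A \emph{walk of order $d$} is defined as follows. Let $\xi_0,\xi_1,\dots$ be independent, with $\PR(\xi_r=x)\propto e^{-|x|/d}$ on the integers $|x|\le4d^2$. Put $Y_r=4d^3+\xi_r$ if $2^{d-1}$ divides $r$. Otherwise put $Y_r=Y_{r^-}+\xi_r$, where the parent $r^-$ is $r$ with its lowest nonzero binary digit cleared. Then $0\le Y_r\le8d^3$.

Consider an interval of at most $2^{d-1}$ indices. At most $d$ of them have no parent in the interval: one multiple of $2^{d-1}$, and one for each lower position of the lowest nonzero digit. Adding $1$ to their $\xi_r$ \emph{raises} $Y$ by one on the whole interval and leaves earlier values unchanged. Raising is injective and multiplies probabilities by at least $1/e$, provided no $\xi_r$ in the interval equals $4d^2$. This exception has probability at most $2^{-4d}$.

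\emph{Ceilings.} Time is divided into frames $t=1,\dots,N$. The frames have independent \emph{ranks} $\nu_t\in\{0,\dots,J+1\}$ with $\PR(\nu_t\ge j)=R^{-j}$, and we set $\nu_0=J+1$. Take independent walks $Y^1,\dots,Y^J$ of order $\ell$. The $j$th ceiling in frame $t$ is $W_t^j=Y_r^j$, where $r<t$ is the last index with $\nu_r\ge j$. Write $W_t=(W^1_t,\dots,W^J_t)$.

Frames are grouped into \emph{eras} $e=1,2,\dots$. An era ends with the first frame of rank $J+1$ that is at least its $D$th frame. The top ceiling in era $e$ is $W_e^*$, where $W^*$ is an independent walk of order $R$.

\emph{Columns.} A \emph{column} is a pair $(u,\tau)$ of a \emph{class} $u\in\mathbb Z_U=\{0,\dots,U-1\}$ and a \emph{tag} $\tau=(\Delta,i)\in\mathbb Z_U\times\{1,\dots,2\mu\}$. There are $H=2\mu U$ tags. A tag is \emph{deadly} if $i>\mu$.

In era $e$, class $u$ has the marked tag $m_{e,u}=(W^*_e-W^*_{e-1},\iota_{e,u})$. The \emph{marks} $\iota_{e,u}$ are independent and uniform on $\{1,\dots,\mu\}$. The columns $(u,m_{e,u})$ with $u\le W_e^*$ are \emph{real}. Given the walks and marks, let $\pi_{e,u}$ be independent uniform permutations of the tags, conditioned on
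\begin{equation}\label{eq:exit}
\pi_{e,u}(m_{e,u})=m_{e+1,\,u+W^*_{e+1}-W^*_e}\qquad\text{whenever }u\le W_e^* .
\end{equation}
We call the right side of~\eqref{eq:exit} the \emph{marked exit} of class $u$. Columns change only at the end of an era, when $(u,\tau)$ becomes $(u+\Delta',\tau')$ with $\tau'=(\Delta',i')=\pi_{e,u}(\tau)$. This map is a bijection.

\emph{Sites.} There are $4R$ \emph{positions}. Those in $\{0,\dots,V\}^J$ are \emph{live}, and the others are \emph{dummies}. Each live position $x$ is assigned its own dummy $x^\dagger$. A \emph{site} is a position together with a column, so there are $k=2^{14}R^8=2^b$ sites. The \emph{value} of a site is $z=\sum_ja_jx^j+a_*u$ if its position is live, and $z=-1/4$ otherwise. Always $z\le R^{-2}$.

After frame $t$ the sites are permuted by a map $\sigma_t$. Columns move as above. A live site \emph{falls} if $x^j>W_t^j$ for some $j\le\min\{\nu_t,J\}$, or if the era ends and its new tag is deadly. A live position $x$ becomes $x+W_{t+1}-W_t$ if the site does not fall and this vector is live. Otherwise it becomes $x^\dagger$. Within each column, the dummies fill the remaining positions in a fixed order. All the random variables defined so far are called \emph{hidden}.

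\emph{Energy arrivals.} Let $\lambda=2b+2$, $M=\lambda^4$ and $\omega=1/20$. A frame consists of $k$ \emph{lanes} of $\lambda$ slots each, followed by a \emph{payload} of $M$ slots. Its length is $F=k\lambda+M\le R^9$.

Let $\Lambda_1,\Lambda_2,\dots$ be independent uniform bijections from sites to lanes, and let $y_t$ be independent fair bits. In frame $t$, the lane $\Lambda_t(s)$ has the $b$-bit \emph{pointer} $P=\Lambda_{t+1}(\sigma_t(s))$. Its slots are
\[
w_1,\ w_1\oplus P_1,\ \dots,\ w_b,\ w_b\oplus P_b,\ v,\ v' .
\]
The $w_i$ are fresh fair bits, and $v$ is a fresh biased bit with mean reward $-\kappa+z(s)$. The bit $v'$ makes the parity of the lane equal to $y_t$. We call the $\lambda-1$ slots other than $v$ \emph{fair}. Given $y_t$, the payload slots are independent. Their mean reward is $\epsilon=2(\kappa\lambda+\omega)/M$ if $y_t=1$, and $-6\epsilon$ if $y_t=0$. For a horizon $T$, we take $N=\lfloor T/F\rfloor$ and put $T-NF$ zeros before the first frame.

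Since $\Lambda_{t+1}$ is fresh, the pointers of frame $t$ form a uniform permutation, independent of the hidden variables, of $\Lambda_1,\dots,\Lambda_t$ and of the earlier frames. So the conditional law of everything the node sees and does through frame $t$, and of the sites it reads, depends only on $\sigma_1,\dots,\sigma_{t-1}$. We use this fact repeatedly.

\emph{The reference run.} The controller reads one lane, harvests the payload if the parity is $1$, and follows the pointer into the next frame. Including an initial wait, it needs at most $9Fk^3\le n$ states. Start it at position $W_1$ in the real column of class $W_1^*$. It then stays at all the ceilings and never falls. Its conditional mean reward in each frame is $\omega+z\ge\omega$.

Its reward in a frame is at most $2\lambda^4$ in absolute value. By Azuma's inequality, a given interval of frames loses $n/2$ or more with probability at most $\exp(-\omega n/(16\lambda^8))$. We assume $T\le2^{R/2}$. By a union bound, the reference run is then $n$-feasible with probability at least $1-1/T$.

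\subsection{Regret of an arbitrary policy}

Since the source is random, it suffices to treat deterministic policies. A frame is \emph{regular} if the node reads one whole lane, touches no other lane, and the site of that lane is live. We write $(x_t,u_t,\tau_t)$ for this site. A frame is \emph{empty} if no lane is touched, \emph{narrow} if at most one lane is touched, and \emph{wide} otherwise.

A regular frame whose site falls is called a \emph{fall}. Frame $0$ also counts as a fall. Frame $t$ is \emph{$j$-blind} if there is a fall $s\in[t-D,t)$ with $\nu_s\ge j$ such that every frame in $(s,t)$ of rank at least $j$ is regular. We use the following expected numbers of frames in $\{1,\dots,N\}$:
\begin{itemize}
\item $I$ counts irregular frames, and $Z_j$ counts $j$-blind frames;
\item $A_j$ and $S_j$ count regular frames with $x_t^j>W_t^j$ and with $x_t^j<W_t^j$, respectively;
\item $A_*$ counts regular frames whose column is not real;
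\item $S_*$ counts regular frames whose class is strictly below the top ceiling;
\item $\Phi$ counts falls that end an era.
\end{itemize}

\begin{prop}\label{prop:lower}
There is $c\in(0,1)$ such that $\Reg(n,T,B)>T/n$ whenever $T\le\exp(n^c)$ and $\min\{T,B\}\le Q^c$.
\end{prop}
\begin{IEEEproof}
We use Lemmas~\ref{lem:frame}--\ref{lem:top}, which are proved below. Let $\mathcal G$ be the expected reward of the reference run minus that of the node. The expected regret is at least $\mathcal G-1$. By Lemma~\ref{lem:frame},
\[
\mathcal G\ge\frac I{25}+\sum_{j=1}^Ja_j(S_j-VA_j)+a_*(S_*-UA_*).
\]
By Lemma~\ref{lem:blind}, $S_j-VA_j\ge Z_j/4-(V+1)A_j-I-ND^{-4}$. For $j<J$ we have $a_j/8=a_{j+1}(V+1)$, so Lemma~\ref{lem:count} gives
\[
a_jZ_j/4-a_{j+1}(V+1)A_{j+1}\ge-a_j(RI+R^{j+1}).
\]
The same lemma gives $a_1(V+1)A_1\le(1+3I)/R$. The negative multiples of $I$ total $O(I/R)$. Also $\sum_{j<J}a_jR^{j+1}\le2a_JDK/R$. Therefore
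\begin{equation}\label{eq:master}
\mathcal G\ge\frac I{50}+\frac{a_JZ_J}4+a_*(S_*-UA_*)-o(a_JD)-ND^{-4}.
\end{equation}

\emph{Short horizons.} Take $J=J_0$, $a_*=0$ and $N=D$. Then $Z_J\ge D-RI$ by Lemma~\ref{lem:count}, so $\mathcal G\ge a_JD/5$. Since $a_J\ge R^{-3}$ and $F\le R^9$, we get $\Reg(n,DF,\infty)\ge DF/\sqrt n$.

Suppose that $\Reg(n,T,\infty)\le T/n$ for some $T\le R^{J_0}/n$. An $n$-feasible run is $n$-feasible on every subinterval. Repeating a policy for horizon $T$ would therefore give $\Reg(n,DF,\infty)\le DF/n+T\le2DF/n$, a contradiction.

\emph{Small batteries.} Let $R^{J_0}/n<T\le2^{R/2}$. Take $J=\lfloor J_0/2\rfloor$ and $a_*=a_J/(48U)$, and suppose $B\le R^{J-1}$. Then $N\ge R^4D$. Lemmas~\ref{lem:count} and~\ref{lem:stray} give $Z_J\ge A_*/6-2D-2RI$. Lemma~\ref{lem:top} gives $S_*\ge(N/2-I-A_*)/7$. After substitution in~\eqref{eq:master}, the coefficients of $I$ and $A_*$ are nonnegative. Hence
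\[
\mathcal G\ge a_*N/14-a_JD-ND^{-4}\ge a_*N/15 .
\]
So the regret is at least $TR^{-16}\ge T/\sqrt n$.

For a small constant $c$, both $R^{J_0}/n$ and $R^{\lfloor J_0/2\rfloor-1}$ exceed $Q^c$, and $2^{R/2}\ge\exp(n^c)$. The two cases then cover the proposition.
\end{IEEEproof}

\subsection{The cost of a frame and the fast ceilings}

\begin{lem}\label{lem:frame}
Condition on the hidden variables, on $\Lambda_1,\dots,\Lambda_t$ and on the earlier frames. The expected reward in frame $t$ is at most
\[
\E\big[(\omega+z)\one_{\mathrm{regular}}\big]+0.01\,\PR(\mathrm{empty})-\tfrac16\,\PR(\mathrm{neither}),
\]
where $z$ is the value of the site that is read.
\end{lem}
\begin{IEEEproof}
Let $\PR_1$ and $\PR_0$ be the laws of the payload given $y=1$ and $y=0$. Their chi-square divergence is $\chi^2=O(M\epsilon^2)=O(\lambda^{-2})$. Since $(x-2)^+\le(x-1)^2$, every event $E$ satisfies $\PR_1(E)-2\PR_0(E)\le\chi^2$. Apply this to the event that a given slot is harvested. It shows that a node whose posterior probability of $y=1$ is at most $3/4$ expects at most $M\epsilon\chi^2\le0.01$ from the payload.

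Split each lane into consecutive pairs of slots. Even given $y$ and all the pointers, the first slot of a pair has mean at most $-0.44$. The second has mean at most $0.1$, and its mean is negative unless the first was read. So from any moment on, the remaining lane slots yield at most $0.1$ in expectation.

Let $X$ be the number of lane slots read. Define a score $\Sigma$ as the reward of the first $\min\{X,\lambda+1\}$ of them, plus a final term. The final term is $0.1+M\epsilon y$ if $X>\lambda$. Otherwise it is the sum of the means, given $y$, of the harvested payload slots. The expected reward is at most $\E\Sigma$, and $|\Sigma|=O(\lambda)$.

Suppose first that the pointers are independent and uniform. A lane then says nothing about $y$ until all its fair slots are read. This can happen for at most one lane within $\lambda+1$ reads. Each of these reads therefore has conditional mean $-\kappa$, or $-\kappa+z$ for a biased slot. The terms $z$ total at most $0.01$.

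Let $\mathcal D$ be the event that $X>\lambda$ or that all fair slots of some lane are read. The decision that first triggers $\mathcal D$ is made while $y$ is still uniform. Hence $\E[M\epsilon y\one_{\mathcal D}]=(\kappa\lambda+\omega)\PR(\mathcal D)$. Replacing terms by these conditional means, we bound $\E\Sigma$ by the expectation of the following values.
\begin{itemize}
\item If $X=0$, the value is $0.01$.
\item If $X\ge1$ and $\mathcal D$ fails, it is $-\kappa+0.02$.
\item If $X>\lambda$, it is $\omega-\kappa+0.11$.
\item Suppose that $\mathcal D$ holds, $X\le\lambda$, and the biased slot of that lane was skipped. The posterior then lies in $[1/4,3/4]$. The payload falls short of $M\epsilon y$ by at least $M\epsilon/4-0.01\ge1$ in expectation. The value is $\omega+\kappa+0.01-1$.
\item If exactly one whole lane is read and nothing else among the lanes, the value is $\omega+z$. For a dummy this is $-1/5$.
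\end{itemize}
This proves the claim for independent pointers, with $1/5$ in place of $1/6$.

To pass to a uniform permutation, generate each pointer when its lane is first touched, and redraw it if it repeats an earlier one. The score and the type of the frame involve at most $\lambda+1$ lanes. So the two experiments differ with probability at most $(\lambda+1)^2/k$ times the probability of touching a second lane. The error is $O(\lambda^3/k)\,\PR(\mathrm{neither})$, which the gap between $1/5$ and $1/6$ absorbs.
\end{IEEEproof}

\begin{lem}\label{lem:blind}
For $1\le j\le J$, we have $Z_j\le I+A_j+4S_j+ND^{-4}$.
\end{lem}
\begin{IEEEproof}
Suppose frame $t$ is regular and $j$-blind, with $x_t^j=W_t^j$. Let $s$ be the last fall before $t$ of rank at least $j$. Raise $Y^j$ on $[s,t]$, keeping all other randomness fixed.

We check that no observation through frame $t$ changes. The maps $\sigma_r$ with $r<s$ or $\nu_r<j$ are unchanged. In frame $s$, the only site read still falls, and to the same dummy. Every other frame $r\le t$ is regular. Its displacement $W_{r+1}-W_r$ is unchanged, and its site has $x_r^j\le W_r^j$ both before and after raising. So the one pointer read in that frame is unchanged.

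After raising, $x_t^j=W_t^j-1$, and $s$ is still the last such fall. The images for different $s$ are therefore disjoint, which gives
\[
\PR(t\text{ regular and $j$-blind},\ x_t^j=W_t^j)\le3\,\PR(t\text{ regular},\ x_t^j<W_t^j)+D^{-4}.
\]
Sum over $t$, and add the frames counted by $I$, $A_j$ and $S_j$.
\end{IEEEproof}

\begin{lem}\label{lem:count}
We have $A_1\le R(1+3I)$ and
\[
Z_j\ge A_{j+1}/2-R^{j+1}-RI\quad(j<J),\qquad Z_J\ge D(\Phi-1)-RI .
\]
If $N=D$, then also $Z_J\ge D-RI$.
\end{lem}
\begin{IEEEproof}
Say that frame $t$ is a \emph{switch} if frame $t-1$ is regular and the first lane touched in frame $t$ is not the one it points to. The site of this lane is uniform on the other $k-1$ sites. It is a dummy with probability at least $1/2$, so the expected number of switches is at most $2I$.

Call a regular frame an \emph{entry} if it is the first frame, follows an irregular frame, or is a switch. The expected number of entries is at most $1+3I$. If $t$ is regular and $x_t^1>W_t^1$, then all frames from the last entry up to $t-1$ have rank $0$. So each entry accounts for at most $R$ such frames in expectation.

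Let $j<J$. A regular frame $s\le N-R^{j+1}$ with $x_s^{j+1}>W_s^{j+1}$ has rank at least $j+1$ with probability $R^{-j-1}$, and it is then a fall. Assign to it the frames $t\in(s,s+R^{j+1}]$ such that all ranks in $(s,t)$ are at most $j$. Their expected number is at least $R^{j+1}/2$, and no frame is assigned twice.

An assigned frame $t$ is $j$-blind unless some irregular $r\in(s,t)$ has rank at least $j$. The expected number of irregular frames of rank at least $j$ is $IR^{-j}$. Each spoils only the frames up to the next rank above $j$, which are at most $R^{j+1}$ in expectation. This proves the bound for $j<J$.

For $j=J$, assign to each fall that ends an era the next $D$ frames. These sets are disjoint, and at most one is cut by the horizon. At most $IR^{-J}D=RI$ frames are spoiled in expectation. When $N=D$, use the fall at frame $0$ instead.
\end{IEEEproof}

\subsection{The top ceiling and the battery}

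Both remaining lemmas use the following \emph{relabeling}. Let $\rho$ permute the columns within each class. Acting on sites, $\rho$ preserves values and commutes with $\sigma_r$ unless frame $r$ ends an era. Suppose that a frame of era $e$, other than its last, touches only a lane whose column is fixed by $\rho$. Replace $\Lambda_r$ by $\Lambda_r\circ\rho$ in all later frames of that era. This preserves the law of the maps $\Lambda_r$ and changes no observation before the last frame of the era. If we also replace the family $\pi_e=(\pi_{e,u})_u$ by $\pi_e\circ\rho$, then no observation changes at all.

\begin{lem}\label{lem:stray}
We have $A_*\le6(D\Phi+I+D)$.
\end{lem}
\begin{IEEEproof}
Say that an era \emph{strays} at its first regular frame $t$ whose column is not real. The expected remaining length of the era is at most $2D$. So $A_*$ is at most $2D$ times the expected number of straying eras.

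Let $t'\ge t$ be the last frame of this era. The first lane touched in frame $t'$ is determined by earlier observations. By relabeling, its column is either the column read at $t$ or is uniform among the other columns of its class. It is thus real with probability at most $1/(H-1)$. If it is not real, its new tag is uniform on all tags, or on all tags but the marked exit. The new tag is then deadly with probability at least $1/2$.

Hence, with probability at least $1/3$, frame $t'$ is a fall, is irregular, or lies beyond the horizon. The expected number of irregular frames that end an era is at most $I/D$. So the expected number of straying eras is at most $3(\Phi+I/D+1)$.
\end{IEEEproof}

\begin{lem}\label{lem:top}
If the policy is $R^{J-1}$-feasible, then $7S_*\ge N/2-I-A_*$.
\end{lem}
\begin{IEEEproof}
Condition on the ranks and on $Y^1,\dots,Y^J$. Fix a frame $t$, and let $e$ be its era. It suffices to prove
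\begin{equation}\label{eq:top}
\PR(t\text{ regular, column real},\ u_t=W_e^*)\le6\,\PR(t\text{ regular},\ u_t<W_e^*)+\tfrac12 .
\end{equation}

\emph{Step 1: the battery forces narrow frames.} Put $B=R^{J-1}$. By Lemma~\ref{lem:frame}, the conditional mean reward of a frame is at most $(\PR(\text{narrow})-\PR(\text{wide}))/6$. Start at any frame, and stop after the first narrow frame or after $12B+2$ frames. The total reward is at least $-B$, so the expected number of wide frames is at most $6B+1$. Thus all $12B+2$ frames are wide with conditional probability at most $1/2$.

The first $D-1$ frames of an era contain at least $R$ such windows. So, except with probability $N2^{-R}$, every era $f<e$ has a narrow frame before its last frame. Let $c_f=(u^f,\tau^f)$ be the column touched in the first such frame. If that frame is empty, use the column of lane $1$. Let $\theta_f=\pi_{f,u^f}(\tau^f)$. If frame $t$ is regular, let $c_e$ be its column. We call $(c_1,\theta_1,\dots,c_{e-1},\theta_{e-1},c_e)$ the \emph{record}.

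\emph{Step 2: the law of the record.} Fix a value $\gamma$ of the record, and two families $\pi,\pi'$ that both agree with its entries $\theta_f$. For each possible choice of the first narrow frames, relabel era $f$ by $\pi_f^{-1}\circ\pi_f'$, which fixes $c_f$. This shows that $\gamma$ has the same probability $\psi(\gamma)$ under $\pi$ and under $\pi'$. Averaging over $\pi$, we obtain
\begin{equation}\label{eq:record}
\PR(\text{record}=\gamma\mid W^*,\iota)=\psi(\gamma)\prod_{f<e}p_f,
\end{equation}
where
\[
p_f=\begin{cases}
\one\{\theta_f\text{ is the marked exit}\},&c_f\text{ real},\\
\one\{\theta_f\text{ is not the marked exit}\}/(H-1),&c_f\text{ not real and }u^f\le W_f^*,\\
1/H,&u^f>W_f^*.
\end{cases}
\]
The same argument applies to the record truncated after any $c_f$.

\emph{Step 3: misses.} Call era $f$ a \emph{miss} if $c_f$ is not real. Suppose $f$ is a miss. Condition on $W^*$, on the marks of eras up to $f$, and on the record through $c_{f+1}$. By~\eqref{eq:record}, each mark of era $f+1$ is uniform on at least $\mu-1$ values. So $c_{f+1}$ is real with probability at most $1/2$.

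Let $s\le e$ be the last era such that $s-1$ and $s$ are both misses, with $s=0$ if there is none. If $c_e$ is real, every miss in $[s,e]$ is followed by a real column. So, except with probability $N2^{-R}$, there are at most $R$ such misses.

Let $\mathcal A_s$ be the event on the left of~\eqref{eq:top}, restricted to outcomes where the record exists, $s$ has the given value, and there are at most $R$ misses in $[s,e]$. Define $\mathcal A_s'$ in the same way with $u_t=W_e^*-1$. The events $\mathcal A_s'$ are disjoint.

\emph{Step 4: raising the top ceiling.} Fix $s$, $\gamma$ and $W^*$. Let $\mathcal Z$ consist of all marks of era $s$, if $s>0$, and the marks $\iota_{f,W_f^*+1}$ for $s<f\le e$. Fix all other marks. On $\mathcal A_s$ the set of misses does not depend on $\mathcal Z$. So $\one_{\mathcal A_s}\prod_fp_f$ takes at most one nonzero value $p$ as $\mathcal Z$ varies. Suppose that it takes one.

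Raise $W^*$ on $[s,e]$. Among the increments up to era $e$, only $W_s^*-W^*_{s-1}$ can change. Exclude the following coincidences, in which tags and exits refer to the raised walk:
\begin{itemize}
\item if $s>0$, that $\theta_{s-1}$ is the marked exit or that $\tau^s$ is the marked tag;
\item for each era $f\in[s,e)$ in which $u^f$ equals the raised ceiling, that $\tau^f$ is the marked tag or that $\theta_f$ is the marked exit.
\end{itemize}
Each era in the second item was a miss, so there are at most $2R+2$ coincidences. Each prescribes one mark in $\mathcal Z$. Together they have probability at most $(2R+2)/\mu\le1/2$.

Outside these coincidences, the set of misses is unchanged and $\mathcal A_s'$ holds. Each factor $p_f$ keeps its nonzero value or increases from $1/H$ to $1/(H-1)$. The mean of $\one_{\mathcal A_s'}\prod_fp_f$ over $\mathcal Z$, for the raised walk, is therefore at least $p/2$.

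Raising reduces the probability of the walk by a factor of at most $3$, outside one exceptional event of probability at most $2^{-4R}$. Sum over the other marks, the walks, the records and $s$, using~\eqref{eq:record}. This gives~\eqref{eq:top} with additive error $2N2^{-R}+2^{-4R}\le1/2$.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Multi-level and time-varying arrivals}

The optimal policy of~\cite{zou}, which sleeps for $m$ slots after a failure, is a controller with $m+1$ states. More generally, any rule that sleeps for $m(x)<n$ slots after seeing level $x$ has at most $n$ states. Proposition~\ref{prop:upper} holds for each sequence. Hence one policy matches all these rules on every random source that the node does not influence, whether or not it is Markov or stationary.

The proof compares each block of at most $Q^{131}$ slots with the best controller for that block. So the competing controller may also be replaced $S$ times, for example when the source parameters change, at an additional regret of at most $2SQ^{131}$.

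\subsection{Freely observed arrivals}

Suppose that $x_t$ is revealed after every slot, even during sleep. All controllers can then be simulated, and exponential weights reaches accuracy $1/(20n)$ in $O(n^5)$ slots. By the argument of Lemma~\ref{lem:pace}, time $O(n^7)$ and battery $O(n^7\ln T)$ suffice. Both are polynomial in the range of Theorem~\ref{thm:main}. The super-polynomial requirement is therefore caused by the inability to observe the source while asleep.

\section{Conclusions and Future Work}\label{sec:concl}

\subsection{Conclusions}

A self-powered node can learn when to harvest without any model of the arrivals. To match all $n$-state controllers within $1/n$ per slot, it needs battery and time $n^{\Theta(\log n/\log\log n)}$. Additional time, up to $\exp(n^c)$ slots, does not make up for a smaller battery. These are asymptotic worst-case limits. The constants are large, the policy is not computationally efficient, and the hard source is much richer than a two-state chain.

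\subsection{Future Work}

We have not determined whether a polynomial battery suffices once the horizon exceeds $\exp(n^{C})$ for a large constant $C$. We have also tied the accuracy to the number of states, and we do not settle the best rate for a fixed number of states. Finally, the converse is proved for one reward ratio, and it would be useful to extend it to all ratios.

\end{document}
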